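\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,times}
\DeclareMathOperator{\mean}{E}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\TT}{\mathcal{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{The Limits of FastGCN: Minimax Rates for Independent Vertex Sampling via Operator Moduli of Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FastGCN, due to Chen, Ma, and Xiao, estimates the loss of a graph convolutional network from $t$ vertices per layer, drawn independently from an importance distribution. We determine how accurate such sampling can be made, over all estimators and all importance distributions that do not depend on the features. We consider networks of fixed depth $M$ and fixed width, with mean aggregation, bounded features and weights, and bounded Lipschitz losses. Let $t=n^{1-\alpha}$ on graphs with $n$ vertices, where $\alpha$ is below a constant and $t\le n/\operatorname{polylog} n$. For ReLU, the minimax error is $\Theta(\alpha(\log\log(1/\alpha))^{M-1})$. Thus, a small fixed error $\epsilon$ takes $n^{1-\Theta(\epsilon/(\log\log(1/\epsilon))^{M-1})}$ samples in the worst case, whereas the FastGCN estimator needs a number at least linear in $n$. The double logarithm comes from the failure of ReLU to be Lipschitz on matrices. Indeed, for two layers and every nonconstant Lipschitz activation, the minimax error has the order of the operator modulus of continuity of the activation at $\alpha$.
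\end{abstract}

\section{Introduction}

A graph convolutional network (GCN) computes the embedding of a vertex from those of its neighbors~\cite{kipf}. One layer has the form
\[
H^{(l+1)}=\sigma(\hat A H^{(l)}W^{(l)}),
\]
with a normalized adjacency matrix $\hat A$, weights $W^{(l)}$, and an activation $\sigma$. On a large graph, the loss is usually evaluated by sampling. Drawing neighbors recursively, as in GraphSAGE~\cite{sage}, makes the sample sizes of the layers multiply.

FastGCN~\cite{fastgcn} makes them add. It draws $t$ iid vertices for each layer, independently across layers, from a distribution computed in advance. Its authors study consistency as $t\to\infty$ and select the distribution by a variance calculation for a single layer. These results do not say how large $t$ must be relative to the number $n$ of vertices.

The question is most pressing on sparse graphs. If the degrees are bounded and $t=o(n)$, a typical vertex has no sampled neighbor, and the FastGCN estimate may be off by a constant. This observation concerns only one estimator, however. The samples occasionally contain small connected pieces of the graph, and another estimator or distribution might exploit them.

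We find out how much can be gained. Fix the depth $M$ and the width, and assume mean aggregation, bounded features and weights, and bounded Lipschitz losses. Allow any estimator and any importance distributions that do not depend on the features. For ReLU, a small fixed $\epsilon$, and large $n$, the number of samples per layer that is necessary and sufficient for worst-case expected error $\epsilon$ is
\begin{equation}\label{eqn:headline}
t=n^{1-\Theta\left(\epsilon/(\log\log(1/\epsilon))^{M-1}\right)}.
\end{equation}
The upper bound saves a power of $n$, without any assumption on the degrees. The lower bound says that the saving vanishes with $\epsilon$. For example, no such scheme reaches arbitrarily small error with $n^{0.99}$ samples. The hard graphs are undirected, and their degrees do not grow with $n$.

The rate has an unexpected source. A GCN applies $\sigma$ only to real numbers. Nevertheless, for two layers and any nonconstant Lipschitz activation, the optimal error is governed by how far apart $\sigma(X)$ and $\sigma(Y)$ can be for nearby Hermitian \emph{matrices} $X$ and $Y$. Matrices enter the upper bound through a commutator estimate for polynomial approximation. They enter the lower bound through hard features generated from spectral measures.

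\section{Related Work}

The sparse connections between independently sampled layers motivated samplers that condition on the layer above~\cite{asgcn,ladies}. Zou et al.~\cite{ladies} compare the one-layer variances of several methods, and Niu et al.~\cite{niu} compare their infinite-width limits. Sato et al.~\cite{sato} show that neighbor sampling needs a number of queries independent of $n$. We know of no earlier minimax bound for the sampling design of FastGCN.

The closest statistical work is that of Klusowski and Wu~\cite{kw}, who obtain optimal rates for counting a fixed motif from a random induced subgraph. Like them, we use Horvitz--Thompson weights for the upper bound and disjoint copies of small, indistinguishable components for the lower bound. The passage from best polynomial approximation to minimax estimation is classical~\cite{lns,cailow}, and conversions of query algorithms into algorithms with $n^{1-\Omega(1)}$ samples are known in property testing~\cite{flv}. Our main task is to find the polynomial approximation rate of a deep network.

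That task is related to repeatedly nested expectations~\cite{syed}. Sun, Wang, and Blanchet~\cite{swb} give a quantum algorithm with cost $\epsilon^{-1}\log^{O(M)}(1/\epsilon)$, which bounds the approximate degree by the polynomial method~\cite{beals}. The standard lower bound has order $1/\epsilon$~\cite{nayakwu}. We improve both for ReLU networks of fixed width, for which the degree turns out to have order $\epsilon^{-1}(\log\log(1/\epsilon))^{M-1}$.

Two tools are borrowed. The first is the matrix with which Belovs~\cite{belovs} converts dual polynomials into adversary bounds. The second is the theory of operator moduli of continuity. McIntosh~\cite{mcintosh} and Kato~\cite{kato} showed that the absolute value is not Lipschitz on operators, and Aleksandrov and Peller~\cite{ap} found its sharp modulus. We use their upper estimate, and our Lemma~\ref{lem:hilbert} is a discrete version of their Hilbert transform example.

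\section{Loss Estimation through Independent Sampling}\label{sec:sampling}

Fix a depth $M\ge1$, a width $d\ge1$, and a nonconstant $1$-Lipschitz function $\sigma:\mathbb R\to\mathbb R$. The positive constants $c$ and $C$, and those hidden in $\Theta$, depend only on $M$, $d$, and $\sigma$. An \emph{instance} on a set $V$ of $n$ vertices consists of
\begin{itemize}
\item a nonnegative matrix $\hat A$ with unit row sums (mean aggregation);
\item features $x(v)\in[-1,1]^d$, weights $W^{(l)}\in[-3,3]^{d\times d}$, and biases $b^{(l)}\in\mathbb R^d$;
\item losses $g_v:\mathbb R^d\to[-1,1]$ that are $1$-Lipschitz in the $\ell_1$ norm.
\end{itemize}
The dependence of $g_v$ on $v$ accounts for labels, with $g_v=0$ for an unlabeled vertex. Any larger constant may replace $3$. Starting from $h^{(0)}=x$, the embeddings and the loss are
\[
h^{(l+1)}(v)=\sigma\Big(\sum_{u}\hat A(v,u)h^{(l)}(u)W^{(l)}+b^{(l)}\Big),
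\qquad
L=\frac1n\sum_v g_v(h^{(M)}(v)).
\]

A \emph{scheme} is given the whole instance except for the features. From this information it deterministically chooses distributions $q_0,\ldots,q_M$ on $V$. It draws $t$ vertices from each, all independently, and reads their features. It then returns an arbitrary, possibly randomized, estimate $\hat L$. The minimax error is
\[
R(n,t)=\inf_{\text{schemes}}\ \sup_{\text{instances}}\ \mean|\hat L-L|.
\]
Throughout, we write $t=n^{1-\alpha}$ and assume
\begin{equation}\label{eqn:range}
n\ge n_0,\qquad n^{1-\alpha_0}\le t\le n/(\log n)^{8M+1},
\end{equation}
where $n_0$ is a sufficiently large constant and $\alpha_0>0$ a sufficiently small one. In particular, $1/\log n\le\alpha\le\alpha_0$. All proofs are in the appendix.

\begin{theorem}\label{thm:relu}
Let $\sigma$ be ReLU and $M\ge1$. In the range~\eqref{eqn:range},
\[
R(n,t)=\Theta\Big(\alpha\big(\log\log(1/\alpha)\big)^{M-1}\Big).
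\]
\end{theorem}

Since $R(n,t)$ is nonincreasing in $t$, the sample size~\eqref{eqn:headline} follows. For other activations, define the operator modulus of continuity
\[
\Omega_\sigma(\delta)=\sup\big\{\|\sigma(X)-\sigma(Y)\|:\ \|X-Y\|\le\delta\big\}.
\]
Here, $X$ and $Y$ are Hermitian matrices of any common size whose spectra lie in a common interval of length one. The function $\sigma$ acts on eigenvalues, and $\|\cdot\|$ is the spectral norm. Let $\Phi$ be the $(M-1)$-fold composition of $\Omega_\sigma$, with $\Phi(\delta)=\delta$ when $M=1$.

\begin{theorem}\label{thm:general}
Let $M\ge2$. In the range~\eqref{eqn:range},
\[
c\,\Omega_\sigma(\alpha)\le R(n,t)\le C\,\Phi(\alpha).
\]
In particular, $R(n,t)=\Theta(\Omega_\sigma(\alpha))$ when $M=2$. If $\sigma$ has a bounded second derivative, then $R(n,t)=\Theta(\alpha)$ for every $M\ge2$.
\end{theorem}

Hence, as $\alpha\to0$, each additional layer worsens the rate for ReLU, but not for $\tanh$ or softplus. The rest of this section builds the scheme that attains the upper bounds.

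\subsection{Bias Reduction}

Independent samples reveal only small pieces of a neighborhood. We therefore approximate the network by a sum of functions of small pieces.

Let $\TT$ be the complete $D$-ary tree of height $M$, with root $o$ and $N=D^M$ leaves. A \emph{tree network} takes an input $y\in\XX^N$ on the leaves, where $\XX\subset[-1,1]^d$ is finite. A node of height $l+1$ averages the embeddings of its children, multiplies by $W^{(l)}$, and adds $b^{(l)}$. This gives its pre-activation, and applying $\sigma$ gives its embedding. The output $F(y)$ is a loss $g$ evaluated at the embedding of the root. Weights and losses obey the bounds above.

Let $\PP_k$ be the span of the functions on $\XX^N$ that depend on at most $k$ leaves. We call its members polynomials of degree at most $k$, and we put $\EE_k(F)=\min_{P\in\PP_k}\|F-P\|_\infty$.

\begin{proposition}\label{prop:degree}
For every tree network $F$ and every $k\ge1$, there is $P\in\PP_k$ with $\|P\|_\infty\le1$ and $\|F-P\|_\infty\le C\Phi(1/k)$. The constant does not depend on $D$ or $\XX$.
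\end{proposition}

Replacing each activation by a polynomial would multiply the degrees and give an error of order $k^{-1/M}$. The proof avoids this by tracking a commutator, which averaging cannot increase.

To apply the proposition, take $D=k^2$ and $\XX=\{j/k:j=-k,\ldots,k\}^d$, and let $\bar x(v)$ be $x(v)$ rounded to $\XX$. Let $F_v$ be the tree network with loss $g_v$, and let $P_v$ be its approximation. For a set $S$ of leaves, let $y^S$ agree with $y$ on $S$ and vanish elsewhere. M\"obius inversion gives
\begin{equation}\label{eqn:mobius}
P_v=\sum_{|S|\le k}P_{v,S},\qquad
P_{v,S}(y)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}P_v(y^{S'}).
\end{equation}
Each $P_{v,S}$ depends only on the leaves in $S$ and is bounded by $2^k$.

\subsection{Variance Reduction}

The same importance distribution serves all layers:
\begin{equation}\label{eqn:q}
q=\frac1{M+1}\sum_{l=0}^M\rho_l,\qquad \rho_l=\frac1n\mathbf 1^{\top}\hat A^{M-l}.
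\end{equation}
For the moment, let each layer draw an independent Poisson number of vertices from $q$, with mean $t/2$. Let $I_l(v)$ indicate that $v$ is drawn in layer $l$. These indicators are independent and have means $\pi_v=1-e^{-tq(v)/2}$.

Let $\TT_S$ be the smallest subtree containing $o$ and $S$. For a map $\phi:\TT_S\to V$, put
\[
w(\phi)=\frac1n\prod_{(a,a')}\hat A(\phi(a),\phi(a')),\qquad
B(\phi)=\{(\operatorname{height}(a),\phi(a)):a\in\TT_S\},
\]
where the product is over the parent--child pairs of $\TT_S$. The estimator is
\begin{equation}\label{eqn:est}
\hat L_k=\sum_{|S|\le k}\ \sum_{\phi:\TT_S\to V}w(\phi)\,P_{\phi(o),S}(\bar x\circ\phi)\prod_{(l,v)\in B(\phi)}\frac{I_l(v)}{\pi_v}.
\end{equation}
Once $q$ is computed, it reads the same kind of data as FastGCN: features in the bottom sample, entries of $\hat A$ between consecutive samples, and labels in the top sample.

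\begin{proposition}\label{prop:est}
For every instance, every $k\ge1$, and every $t\le n$, we have $|\mean\hat L_k-L|\le C\Phi(1/k)$ and
\[
\sqrt{\var\{\hat L_k\}}\le(2k^{2M}+2)^k\,\frac{k(M+1)}{\sqrt t}\left(\frac{4(M+1)n}{t}\right)^{(Mk+1)/2}.
\]
\end{proposition}

The variance is negligible when $k$ is a small multiple of $1/\alpha$, and the bias then gives the upper bounds.

\subsection{Comparison with FastGCN}

We have changed both the estimator and the distribution, and two examples explain why. First, take a $\Delta$-regular graph with self-loops added. Use scalar features and weights equal to one, no biases, ReLU, and the loss that clips its argument to $[0,1]$. Then $L=1$. FastGCN assigns loss zero to a batch vertex that has no neighbor in the preceding sample. For a uniform batch, its estimate thus has mean at most $(\Delta+1)t/n$, whatever the importance distribution.

Second, FastGCN uses $q(u)\propto\|\hat A(:,u)\|^2$. Take the directed graph in which two vertices $u_1,u_2$ point only to $u_2$, and all other vertices point only to $u_1$. For $M\ge2$, the loss depends on the features only through $x(u_2)$, yet $q(u_2)=2/n$. With this distribution, every estimator has constant worst-case error when $t=o(n)$. The powers of $\hat A$ in~\eqref{eqn:q} detect such vertices.

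\section{Lower Bounds}

We first show that polynomial approximation is an obstacle for every scheme. Call a tree network \emph{scalar} if it has width one, inputs in $\XX=\{-1,1\}$, and weights in $[-1,1]$.

\begin{proposition}\label{prop:reduction}
Assume~\eqref{eqn:range} and let $k=\lceil4/\alpha\rceil$. For every scalar tree network $F$ with $D=k^4$,
\[
R(n,t)\ge\frac{\EE_k(F)}{8M+8}-\frac1n.
\]
The bound holds on one undirected graph whose components are $2D$-regular or isolated vertices, with self-loops then added.
\end{proposition}

On this graph, mean aggregation coincides with the symmetric normalization of Kipf and Welling~\cite{kipf}. The lower bounds therefore hold for that normalization too.

It remains to find networks that are hard to approximate. Let $X,Y$ be Hermitian and let $\xi$ be a unit vector. The spectral measure of $X+zY$ at $\xi$ is the law of a random eigenvalue $z'$ that satisfies
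\begin{equation}\label{eqn:spectral}
\mean f(z')=\langle\xi,f(X+zY)\xi\rangle\quad\text{for all }f.
\end{equation}
If $f$ is a polynomial, then the right side is a polynomial in $z$ of no larger degree. If $f=\sigma$, it may change as quickly as $\Omega_\sigma$ permits. Passing a parameter down the tree through such measures thus amplifies the response of the network, while preserving the degree of every polynomial.

\begin{proposition}\label{prop:hard}
Let $k$ be sufficiently large and $D=k^4$.
\begin{enumerate}
\item[(a)] If $M\ge2$, some scalar tree network has $\EE_k(F)\ge c\,\Omega_\sigma(1/k)$.
\item[(b)] If $\sigma$ is ReLU and $M\ge1$, some scalar tree network has $\EE_k(F)\ge c\,(\log\log k)^{M-1}/k$.
\end{enumerate}
\end{proposition}

\section{Conclusions}

We have determined the order of the minimax error of independent vertex sampling in the range~\eqref{eqn:range}, for ReLU at every fixed depth and for every nonconstant Lipschitz activation at depth two. A different estimator and distribution save a power of $n$ over FastGCN. For ReLU, the exponent of the saving is optimal up to a constant factor.

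The results concern the number of samples needed to estimate the loss. Direct evaluation of~\eqref{eqn:est} is expensive, and we make no claim about training time. The upper bounds do not cover symmetric normalization on irregular graphs. Samplers that follow edges, and preprocessing that reads all features (such as forming $\hat AH^{(0)}$), are outside the model. The dependence of the constants on depth and width remains open.

\appendix
\section{Proofs}

We record some elementary facts first. The function $\Omega_\sigma$ is nondecreasing and at most one. Dividing the segment from $X$ to $Y$ into $j$ equal parts gives $\Omega_\sigma(j\delta)\le j\Omega_\sigma(\delta)$ for integers $j\ge1$. Also, $\Omega_\sigma(1)>0$ because $\sigma$ is nonconstant. Hence, every iterate $\Psi$ of $\Omega_\sigma$, including $\Phi$, satisfies
\begin{equation}\label{eqn:modulus}
\Psi(\lambda\delta)\le2\lambda\Psi(\delta)\quad(\lambda\ge1),\qquad \Psi(\delta)\ge c\min\{\delta,1\}.
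\end{equation}
By linear programming duality, every $f:\XX^N\to\mathbb R$ satisfies
\begin{equation}\label{eqn:dual}
2\EE_k(f)=\max\,(\mean_{\mu_1}f-\mean_{\mu_0}f),
\end{equation}
where the maximum is over pairs of probability measures that agree on $\PP_k$. Such measures have equal marginals on every set of at most $k$ leaves.

\subsection{Main Theorems}

\begin{proof}[Proof of Theorems~\ref{thm:relu} and~\ref{thm:general}]
We first show that $R(n,t)\le C\Phi(\alpha)$ for all $M\ge1$. Put $r=n/t=n^\alpha$ and $k=\lfloor1/(4(M+4)\alpha)\rfloor$, so that $1\le k\le\log n$. By~\eqref{eqn:range}, each of $2k^{2M}+2$, $k(M+1)$, and $4(M+1)$ is at most $r$. Proposition~\ref{prop:est} gives
\[
\sqrt{\var\{\hat L_k\}}\le r^{(M+1)k+5/2}\,n^{-1/2}\le r^{(M+4)k}n^{-1/2}\le n^{-1/4}.
\]
The scheme draws $t$ vertices per layer, keeps an initial segment of Poisson length, and clips $\hat L_k$ to $[-1,1]$. If some Poisson variable exceeds $t$, it returns zero. By Chebyshev's inequality, this happens with probability at most $2(M+1)/t$. The error is thus at most $C\Phi(1/k)+n^{-1/4}+C/t$, which is at most $C\Phi(\alpha)$ by~\eqref{eqn:modulus} and $\alpha\ge1/\log n$.

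For ReLU, we use the following theorem of Aleksandrov and Peller~\cite[\S6]{ap}. There is an absolute constant $C$ such that all distinct Hermitian $X,Y$ satisfy
\[
\big\||X|-|Y|\big\|\le C\|X-Y\|\log\Big(2+\log\frac{\|X\|+\|Y\|}{\|X-Y\|}\Big).
\]
On a unit interval that avoids zero, ReLU is linear. On one that contains zero, we have $\|X\|,\|Y\|\le1$ and $\sigma(X)=(X+|X|)/2$. Since $\delta\log(2+\log(2/\delta))$ increases on $(0,1]$,
\[
\delta\le\Omega_\sigma(\delta)\le C\delta\log(2+\log(2/\delta)),\qquad0<\delta\le1.
\]
Iterating gives $\Phi(\alpha)\le C\alpha(\log\log(1/\alpha))^{M-1}$.

Suppose next that $\sigma''$ is bounded. On a unit interval with midpoint $a$, the function $\sigma-\sigma(a)$ agrees with $f=\chi(\cdot-a)(\sigma-\sigma(a))$, where $\chi$ is a fixed smooth cutoff. By Cauchy--Schwarz and Plancherel, $\int|\lambda\hat f(\lambda)|\,d\lambda\le C(\|f'\|_2+\|f''\|_2)\le C$, uniformly in $a$. Fourier inversion and $\|e^{i\lambda X}-e^{i\lambda Y}\|\le|\lambda|\|X-Y\|$ give $\Omega_\sigma(\delta)\le C\delta$, and hence $\Phi(\alpha)\le C\alpha$.

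The lower bounds follow from Propositions~\ref{prop:reduction} and~\ref{prop:hard} together with~\eqref{eqn:modulus}. The term $1/n$ is negligible because $\alpha\ge1/\log n$.
\end{proof}

\subsection{Upper Bounds}

Write $[\Gamma,X]=\Gamma X-X\Gamma$. The first lemma is a form of the known relation between operator and commutator moduli (see~\cite[\S5]{ap}).

\begin{lemma}\label{lem:comm}
Let $\Gamma,X$ be Hermitian matrices with $\|\Gamma\|\le1$ and $\|[\Gamma,X]\|\le\delta$. If the spectrum of $X$ lies in an interval of length $\ell$, then $\|[\Gamma,\sigma(X)]\|\le C_\ell\,\Omega_\sigma(\delta)$, where $C_\ell$ depends only on $\ell$ and $\sigma$.
\end{lemma}

\begin{proof}
Suppose first that $\ell\le1$. The matrix $U=\Gamma/2+i(I-\Gamma^2/4)^{1/2}$ is unitary, and $\Gamma=U+U^*$. Expand $\sqrt{1-s^2/4}=1-\sum_{j\ge1}a_js^{2j}$, where $a_j\ge0$ and $\sum_j2ja_j=1/(2\sqrt3)$. Since $\|[\Gamma^{2j},X]\|\le2j\delta$, we get $\|UXU^*-X\|=\|[U,X]\|\le\delta$. Hence,
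\[
\|[\Gamma,\sigma(X)]\|\le2\|[U,\sigma(X)]\|=2\|\sigma(UXU^*)-\sigma(X)\|\le2\Omega_\sigma(\delta).
\]

In general, cover the spectrum by consecutive half-open intervals of length $1/2$, with spectral projections $Q_i$. If $|i-j|\le1$, compress $\Gamma$ and $X$ to the sum of the ranges of $Q_i$ and $Q_j$. The first case gives $\|Q_i[\Gamma,\sigma(X)]Q_j\|\le2\Omega_\sigma(\delta)$. If $|i-j|\ge2$, let $Z=Q_i\Gamma Q_j$ and let $a$ be the midpoint of the $j$th interval. Then
\[
\delta\ge\|(X-aI)Z-Z(X-aI)\|\ge\tfrac34\|Z\|-\tfrac14\|Z\|.
\]
Thus $\|Q_i[\Gamma,\sigma(X)]Q_j\|\le\ell\|Z\|\le2\ell\min\{\delta,1\}$. Sum over the blocks and use~\eqref{eqn:modulus}.
\end{proof}

The second lemma is the construction of Belovs~\cite{belovs}, restated for commutators. Functions act on $L^2$ spaces by multiplication.

\begin{lemma}\label{lem:belovs}
Let $\mu_0,\mu_1$ be probability measures that agree on $\PP_{2k}$. There is a Hermitian $\Gamma$ on $L^2(\mu_0)\oplus L^2(\mu_1)$ with $\|\Gamma\|\le1$ such that
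\begin{enumerate}
\item[(i)] $\|[\Gamma,f]\|\le2/k$ for every real $f\in\PP_1$ with $\|f\|_\infty\le1$;
\item[(ii)] $|\mean_{\mu_1}f-\mean_{\mu_0}f|\le\|[\Gamma,f]\|$ for every real $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Pi_j$ be the orthogonal projection onto the span of $\PP_j$ in $L^2(\mu_0)$, with $\Pi_{-1}=0$. Members of $\PP_k$ have the same inner products under both measures. The identity on $\PP_k$ therefore induces an isometry $U$ from the range of $\Pi_k$ into $L^2(\mu_1)$. Set
\[
T=\frac1kU\sum_{j=0}^{k-1}\Pi_j,\qquad\Gamma=\begin{pmatrix}0&T^*\\T&0\end{pmatrix}.
\]
Then $\|\Gamma\|\le1$, and $\|[\Gamma,f]\|=\|Tf-fT\|$ for real $f$. Since $\langle1,(Tf-fT)1\rangle=\mean_{\mu_0}f-\mean_{\mu_1}f$, we have (ii).

Now let $f$ be as in (i). Because $f\PP_j\subseteq\PP_{j+1}$, we have $fU\Pi_j=Uf\Pi_j$ for $j<k$. Moreover, $f\Pi_j-\Pi_jf=Z_j-Z_j^*$, where
\[
Z_j=(I-\Pi_j)f\Pi_j=(\Pi_{j+1}-\Pi_j)f(\Pi_j-\Pi_{j-1}).
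\]
The $Z_j$ map mutually orthogonal subspaces into mutually orthogonal subspaces, so $\|\sum_jZ_j\|\le1$. This proves (i).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:degree}]
Each coordinate of each pre-activation ranges over an interval of length at most $\ell=2(3d)^M$. Take any $\Gamma$ from Lemma~\ref{lem:belovs}. The seminorm $\|[\Gamma,\cdot]\|$ vanishes on constants, and its value on an average is at most its largest value on the terms. It is therefore at most $6d/k$ on a pre-activation coordinate of height one. By Lemma~\ref{lem:comm}, \eqref{eqn:modulus}, and induction on the height, each coordinate $f$ of the root pre-activation has $\|[\Gamma,f]\|\le C_1\Phi(1/k)$. Duhamel's formula gives $\|[\Gamma,e^{i\lambda f}]\|\le|\lambda|\|[\Gamma,f]\|$. Hence, by~\eqref{eqn:dual},
\begin{equation}\label{eqn:sine}
\EE_{2k}\big(\sin(\lambda(f-a))\big)\le C_1\lambda\Phi(1/k)\qquad(k\ge1,\ \lambda>0,\ a\in\mathbb R).
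\end{equation}

We now locate $f(y)$ by a noisy search whose coins have polynomial head probabilities. As in robust phase estimation~\cite{kly}, coarse stages are repeated more often than fine ones. Fix an integer $K\ge1$ and set
\[
\eta=5\pi C_1\Phi(1/K),\qquad w_i=(4/3)^i\eta,\qquad k_i=\lceil(3/4)^iK\rceil.
\]
Let $i_0\ge0$ be least with $w_{i_0}\ge\ell/2$. By~\eqref{eqn:modulus}, $i_0\le C\log(2K)$. Start with an interval of radius $w_{i_0}$ that contains the range of $f$.

At stage $i=i_0,\ldots,1$, let the current interval be $[a-w_i,a+w_i]$. By~\eqref{eqn:modulus} and~\eqref{eqn:sine}, some $p\in\PP_{2k_i}$ is uniformly within $1/5$ of $\sin(\pi(f-a)/(2w_i))$. Toss $10i+1$ independent coins with head probability $\frac12+\frac5{12}p(y)\in[0,1]$. Keep $[a-w_i/2,a+w_i]$ if most are heads, and $[a-w_i,a+w_i/2]$ otherwise. The new radius is $w_{i-1}$.

Suppose that the current interval contains $f(y)$. If $|f(y)-a|\le w_i/2$, either choice retains it. Otherwise, each coin points the right way with probability at least $0.7$. By Hoeffding's inequality, $f(y)$ is lost with probability at most $e^{-0.08(10i+1)}\le2^{-i}$. The intervals are nested, so the final midpoint $\hat f$ satisfies
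\[
\mean|\hat f-f(y)|\le\eta+\sum_{i\ge1}2^{-i}\cdot2w_i=5\eta.
\]

The probability of each complete sequence of tosses is a polynomial in $y$ of degree at most $\sum_{i\le i_0}2k_i(10i+1)\le CK$. Run the search independently for all $d$ coordinates, apply $g\circ\sigma$ to the resulting vector, and let $P(y)$ be the expectation. Then $P$ has degree at most $C_2K$, is bounded by one, and is within $5d\eta$ of $F$. Take $K=\lfloor k/C_2\rfloor$ and use~\eqref{eqn:modulus}. If $k<C_2$, the choice $P=0$ suffices.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:est}]
Draw a random map $\phi:\TT\to V$ as follows. The image of the root is uniform. The children of a node with image $v$ receive independent images from $\hat A(v,\cdot)$. The restriction to $\TT_S$ has law $w$, and the image of a node of height $l$ has law $\rho_l$. Each product in~\eqref{eqn:est} has mean one, so~\eqref{eqn:mobius} gives $\mean\hat L_k=\mean P_{\phi(o)}(\bar x\circ\phi)$.

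Run the tree network on $\bar x\circ\phi$. Given that a node of height $l$ has image $v$, consider the expected absolute difference between a coordinate of its embedding and the same coordinate of $h^{(l)}(v)$. Let $e_l$ be the maximum over vertices and coordinates. Then $e_0\le1/k$. Each coordinate of $h^{(l)}$ ranges over an interval of length at most $\ell=2(3d)^M$, so $e_{l+1}\le3d(e_l+\ell/\sqrt D)$. Since $D=k^2$,
\[
|\mean F_{\phi(o)}(\bar x\circ\phi)-L|\le de_M\le C/k.
\]
The bias bound follows from Proposition~\ref{prop:degree} and~\eqref{eqn:modulus}.

For the variance, note that $q(v)\ge1/((M+1)n)$, and hence $\pi_v\ge\pi_*:=t/(4(M+1)n)$. Fix $S$. The tree $\TT_S$ has at most $k$ nodes of each height and at most $Mk+1$ in all. For two maps $\phi,\phi'$ with $B=B(\phi)\cap B(\phi')$, the corresponding products in~\eqref{eqn:est} have covariance
\[
0\le\prod_{(l,v)\in B}\pi_v^{-1}-1\le\pi_*^{-(Mk+1)}\sum_{(l,v)\in B}(1-\pi_v).
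\]
Under $w$, the pair $(l,v)$ belongs to $B(\phi)$ with probability at most $k\rho_l(v)$. The term indexed by $S$ thus has variance at most
\[
4^k\pi_*^{-(Mk+1)}k^2\sum_{l,v}\rho_l(v)^2e^{-tq(v)/2}
\le4^k\pi_*^{-(Mk+1)}\frac{k^2(M+1)^2}{t}.
\]
Here we used $\sum_l\rho_l(v)^2\le(M+1)^2q(v)^2$ and $q(v)e^{-tq(v)/2}\le1/t$. Adding the standard deviations of at most $(k^{2M}+1)^k$ terms finishes the proof.
\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
We first simulate $F$ on a regular graph $G$, using one of the $d$ coordinates. The graph has $2M+2$ levels, numbered $0,\ldots,2M+1$ and arranged in a cycle. Each level is a copy of $\{1,\ldots,D\}^M$. For $1\le j\le M$, join two words in levels $j-1$ and $j$ if they agree outside position $j$. For every other pair of consecutive levels, join two words if they agree outside position one. Then $G$ is $2D$-regular and has $|G|=(2M+2)N$ vertices. With $A$ its adjacency matrix, let $\hat A=(A+I)/(2D+1)$.

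Place the input $y$ on level zero and zero features elsewhere. Use the loss of $F$ on level $M$ and zero loss elsewhere. Let $w_l,\beta_l$ be the weights and biases of $F$, and let $\theta=D/(2D+1)\ge1/3$. Define recursively
\[
W^{(l)}=w_l/\theta,\qquad b^{(l)}=\beta_l-(1-\theta)a_lW^{(l)},
\]
where $a_l$ is the common value of $h^{(l)}$ when all features vanish.

For $l<M$, a vertex in level $l+1$ gives total weight $\theta$ to its $D$ neighbors in level $l$. Its remaining weight goes to vertices at distance more than $l$ from level zero, where $h^{(l)}=a_l$. By induction, $h^{(l)}$ at a word in level $l$ equals the embedding of the tree node named by the last $M-l$ letters of that word. The losses on $G$ therefore sum to $NF(y)$.

Take $J=\lfloor n/|G|\rfloor$ disjoint copies of $G$. Fill up with isolated vertices that have a self-loop, zero feature, and zero loss. Since $k\le5\log n$, we have $|G|\le C(\log n)^{4M}$ and $J\ge n/(2|G|)$. Everything except the features is now fixed, and hence so are the distributions of a given scheme.

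Call a copy \emph{light} if it receives at most $2(M+1)t/J$ draws in expectation. At least $J/2$ copies are light. With $r=n^\alpha$, condition~\eqref{eqn:range} gives
\[
2(M+1)t/J\le4(M+1)|G|/r\le r^{-1/2}.
\]
By independence and a union bound over sets of $k+1$ draws, a light copy receives more than $k$ draws with probability at most $r^{-(k+1)/2}\le n^{-2}$. With probability at least $1-1/n$, this happens to no light copy.

Let $\mu_0,\mu_1$ attain~\eqref{eqn:dual} for $F$. Under hypothesis $j\in\{0,1\}$, give the light copies independent inputs from $\mu_j$ and the other copies the all-ones input. Conditioned on any draws that put at most $k$ samples in each light copy, the observations have the same law under both hypotheses. We may assume $|\hat L|\le1$, so $|\mean_1\hat L-\mean_0\hat L|\le2/n$. On the other hand,
\[
\mean_1L-\mean_0L\ge\frac J2\cdot\frac Nn\cdot2\EE_k(F)\ge\frac{\EE_k(F)}{4M+4}.
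\]
Since $\mean_j|\hat L-L|\ge|\mean_j\hat L-\mean_jL|$, the claimed error occurs under one hypothesis, and hence on some instance.
\end{proof}

For Proposition~\ref{prop:hard}, we generate random inputs as follows. For $1\le l<M$, choose Hermitian $X_l,Y_l$ and a unit vector $\xi_l$, with $\|Y_l\|\le1$ and $\sum_l\|X_l\|\le1/2$. Give the root a parameter in $[-1/2,1/2]$. A node of height $l+1\ge2$ with parameter $z$ gives its children iid parameters from the spectral measure of $X_l+zY_l$ at $\xi_l$. All parameters then lie in $[-1,1]$. A node of height one with parameter $z$ gives its leaves iid signs with mean $z$. Let $\nu_z$ be the law of the leaves when the root has parameter $z$, and put $z_0=1/(8k)$.

\begin{lemma}\label{lem:test}
Let $\eta>0$. If $0\le F\le\eta$, $\mean_{\nu_0}F\le\eta/8$, and $\mean_{\nu_{z_0}}F\ge7\eta/8$, then $\EE_k(F)\ge\eta/8$.
\end{lemma}

\begin{proof}
Consider the product of $j$ distinct leaves below a node. Its conditional expectation is a polynomial of degree at most $j$ in the parameter of that node. This is clear at height one. At greater heights, the expectation factors over the children, and~\eqref{eqn:spectral} does not increase the degree of any factor. Hence, $p(z)=\mean_{\nu_z}P$ has degree at most $k$ for every $P\in\PP_k$.

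Suppose that $\|F-P\|_\infty\le\eta/8$. Then $|p|\le9\eta/8$ on $[-1/2,1/2]$, and $p(z_0)-p(0)\ge\eta/2$. Bernstein's inequality gives
\[
|p'(z)|\le\frac{9k\eta/8}{\sqrt{1/4-z^2}}\le3k\eta\qquad(|z|\le1/8).
\]
Thus $p(z_0)-p(0)\le3\eta/8$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}(a)]
Choose Hermitian $Z_0,Z_1$ with spectra in some $[a-1/2,a+1/2]$ and a unit vector $\xi_1$ such that $\|Z_1-Z_0\|\le z_0$ and
\[
\gamma_1:=\langle\xi_1,(\sigma(Z_1)-\sigma(Z_0))\xi_1\rangle
\quad\text{satisfies}\quad\Omega_\sigma(z_0)/2\le|\gamma_1|\le1.
\]
Put $X_1=Z_0-aI$, $Y_1=(Z_1-Z_0)/z_0$, and $m_1=\langle\xi_1,\sigma(Z_0)\xi_1\rangle$. For $l\ge2$, take the scalars $X_l=0$ and $Y_l=1$, which pass the parameter down unchanged.

Give the first layer weight one and bias $a$. Work under $\nu_{jz_0}$, where $j\in\{0,1\}$. A node of height one with parameter $z'$ has an embedding within $D^{-1/2}$ of $\sigma(a+z')$ in $L^1$. By~\eqref{eqn:spectral}, the latter has mean $m_1+j\gamma_1$, and it ranges over an interval of length at most one. The average embedding of $D$ siblings is thus within $2D^{-1/2}=2/k^2$ of $m_1+j\gamma_1$ in $L^1$.

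A nonconstant Lipschitz function has a nonzero derivative at some point $b$. Fix $\tau\in(0,1]$ such that $|\sigma(b+s)-\sigma(b)|\ge c|s|$ for $|s|\le\tau$. For $l\ge1$, let the pre-activation at height $l+1$ be $b+\tau(\bar h-m_l)$, where $\bar h$ is the average embedding of the children. Put
\[
m_{l+1}=\sigma(b),\qquad\gamma_{l+1}=\sigma(b+\tau\gamma_l)-\sigma(b).
\]
Then $c\tau|\gamma_l|\le|\gamma_{l+1}|\le1$. By induction, the root embedding is within $2/k^2$ of $m_M+j\gamma_M$ in $L^1$.

Let $\eta=|\gamma_M|$. By~\eqref{eqn:modulus}, $\eta$ is at least a constant multiple of $\Omega_\sigma(1/k)$, and hence of $1/k$. Let $g(h)$ be $\sgn(\gamma_M)(h-m_M)$ clipped to $[0,\eta]$. For large $k$, we have $2/k^2\le\eta/8$, and Lemma~\ref{lem:test} applies.
\end{proof}

For part (b), we repeat the amplification in every layer. This requires an example whose response is nearly linear on a known interval.

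\begin{lemma}\label{lem:hilbert}
Let $\sigma$ be ReLU, $m\ge2$, and $\kappa=2^{-m}$. There are Hermitian $X,Y$ with $\|X\|=1/2$ and $\|Y\|\le1$, a unit vector $\xi$, and a number $\Lambda\in[(\log m-1)/(3\pi),\,\log m]$ such that $\psi(z)=\langle\xi,\sigma(X+zY)\xi\rangle$ satisfies
\[
|\psi(z)-\psi(0)-\Lambda z|\le4z^2/\kappa^3\qquad(|z|\le\kappa/2).
\]
\end{lemma}

\begin{proof}
Let $\lambda_i=2^{-i}$ for $1\le i\le m$. Let $H_{ij}=1/(\pi(j-i))$ for $i\ne j$, and $H_{ii}=0$. Hilbert's inequality states that $\|H\|\le1$. Take
\[
X=\diag(\lambda_1,\ldots,\lambda_m,-\lambda_1,\ldots,-\lambda_m),\quad
Y=\begin{pmatrix}0&H\\H^{\top}&0\end{pmatrix},\quad
\xi=\frac{\mathbf 1}{\sqrt{2m}}.
\]
For $|z|\le\kappa/2$, the circle $|\zeta-1|=1$ encloses exactly the positive eigenvalues of $X+zY$. With $G_z=(\zeta I-X-zY)^{-1}$, we have
\[
\sigma(X+zY)=\frac1{2\pi i}\oint\zeta G_z\,d\zeta,\qquad
G_z=G_0+zG_0YG_0+z^2G_0YG_0YG_z.
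\]
On the circle, $|\zeta|\le2$, $\|G_0\|\le1/\kappa$, and $\|G_z\|\le2/\kappa$. The last term thus contributes at most $4z^2/\kappa^3$. By the residue theorem, the middle term multiplies the entry of $zY$ between $\lambda_i$ and $-\lambda_j$ by $\lambda_i/(\lambda_i+\lambda_j)$. Hence, the linear coefficient of $\psi$ is
\[
\Lambda=\frac1m\sum_{i,j}\frac{\lambda_iH_{ij}}{\lambda_i+\lambda_j}
=\frac1{\pi m}\sum_{i<j}\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j}\cdot\frac1{j-i}.
\]
Each ratio $(\lambda_i-\lambda_j)/(\lambda_i+\lambda_j)$ lies in $[1/3,1]$. Also, $\frac1m\sum_{i<j}\frac1{j-i}=\sum_{j=2}^m\frac1j$ lies in $[\log m-1,\log m]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}(b)]
Apply Lemma~\ref{lem:hilbert} with $m=\lfloor2^{-M-2}\log_2k\rfloor$. As $k\to\infty$, we have $\kappa\to0$ and $\Lambda=\Theta(\log\log k)$, so we may assume $\Lambda\ge1$. Give the layers the separated scales
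\[
s_l=z_0\,\kappa^{-4(2^{M-l}-1)},\qquad1\le l\le M.
\]
They satisfy
\[
s_M=z_0,\qquad s_1\le k^{-1/2},\qquad s_{l+1}\le\kappa^4s_l,\qquad s_{l+1}^2/s_l=\kappa^4z_0.
\]
Take $X_l=s_lX$, $Y_l=Y$, and $\xi_l=\xi$. For large $k$, we have $\sum_l\|X_l\|\le1/2$, as required.

Suppose that a node of height $l+1\ge2$ has parameter $|z|\le s_{l+1}$. The parameter $z'$ of a child satisfies $|z'|\le s_l/2+s_{l+1}\le s_l$. By homogeneity of ReLU, $\mean\sigma(z')=s_l\psi(z/s_l)$. Since $|z|/s_l\le\kappa/2$, Lemma~\ref{lem:hilbert} gives
\begin{equation}\label{eqn:amplify}
|\mean\sigma(z')-s_l\psi(0)-\Lambda z|\le\frac{4s_{l+1}^2}{s_l\kappa^3}=4\kappa z_0.
\end{equation}

Let all weights equal one. Use bias zero at height one, and bias $-\Lambda^{l-1}s_l\psi(0)$ at height $l+1\ge2$. The biases are nonpositive, so all embeddings above the leaves lie in $[0,1]$. Let $f_l$ be the pre-activation at a node of height $l$, and let
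\[
e_l=\sup_{|z|\le s_l}\mean\big[\,|f_l-\Lambda^{l-1}z|\ \big|\ \text{the node has parameter }z\,\big].
\]
Then $e_1\le D^{-1/2}=k^{-2}$. Given the parameter of a node of height $l+1$, the embeddings of its children are iid. Their average is within $k^{-2}$ of their mean in $L^1$. If the parameter has absolute value at most $s_{l+1}$, this mean is within $e_l$ of $\Lambda^{l-1}\mean\sigma(z')$. By~\eqref{eqn:amplify},
\[
e_{l+1}\le e_l+k^{-2}+4\Lambda^{l-1}\kappa z_0.
\]

Put $\eta=\Lambda^{M-1}z_0$. For large $k$, we have $\eta\le1$ and $e_M\le Mk^{-2}+4M\kappa\eta\le\eta/8$. Let $g$ clip its argument to $[0,\eta]$. Lemma~\ref{lem:test} now gives
\[
\EE_k(F)\ge\frac{\Lambda^{M-1}}{64k}\ge c\,\frac{(\log\log k)^{M-1}}{k}.\qedhere
\]
\end{proof}

\end{document}
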